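\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corr}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reg}{\mathrm{regret}}
\newcommand{\R}{\mathtt{R}}

\title{Sequential Recommendations Under a Load Constraint:\\
User and Item Structure Without Broadcasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karzand and Bresler found, up to logarithmic factors, the optimal regret of an online recommender that serves $N$ users of $q_U$ latent types with items of $q_I$ latent types. Their algorithm broadcasts a few items to the whole population. We ask how far one can reduce its \emph{load}, the number of users who receive the same item in one time-step. We determine the optimal regret up to logarithmic factors, at every horizon, for load one, and for every load when $q_I\ge N$. In the latter case the load can be lowered to $q_U$ at no cost, and no further. When $q_Uq_I\le N$, even load one is free. In general the regret curve acquires two plateaus, which we establish by new lower bounds for adaptive algorithms. The results also separate hybrid from one-sided collaborative filtering: at load one with $\sqrt N$ types on each side, the cold start is polylogarithmic, but it lasts $\Omega(N^{1/4})$ steps if either the user structure or the item structure is removed.
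\end{abstract}

\section{Introduction}

Library books, tutors and restaurant tables are all recommended by algorithms, and each can serve only a few people at a time. Even a platform for digital goods may be unwilling to put an untested item in front of everyone at once. Such limits interfere with learning, because a recommender discovers that two users are alike by showing them the same things.

This paper measures that interference in the model of Bresler and Karzand~\cite{BK}, whose optimal regret with both user and item structure was found by Karzand and Bresler~\cite{KB}. One finding is that a limit on sharing changes how the two kinds of structure interact. It can happen that neither users nor items can be clustered quickly on their own, while both can be clustered quickly together.

\subsection{Recommendation with Limited Load}

In the model of~\cite{KB}, each of $N$ users receives one item per time-step, never the same item twice, and reports whether they like it. The answer depends only on the hidden types of the user and the item. Section~3.1.1 of~\cite{KB} points out an asymmetry: a user handles one item per step, whereas an item can go to any number of users. The algorithm there relies on this. It clusters the users by having all of them rate the same $O(\log N)$ items in $O(\log N)$ steps.

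We say that an algorithm has \emph{load} $\kappa$ if it never gives one item to more than $\kappa$ users in a single step. The clustering step just described needs load $\Omega(N/\log N)$. At load one the asymmetry disappears, and each step is a matching of users to items.

\subsection{Our Contributions}

We prove (1) a lower bound on regret for every load, and (2) an upper bound for an algorithm that does not need to know the horizon. They agree up to logarithmic factors at load one, at every load if there are at least $N$ item types, and in several further cases.

The lower bound has two terms with no counterpart in~\cite{KB}, and each can exceed the unconstrained regret by a power of $N$. The difficulty is adaptivity. An algorithm might find a few items of one type, use them as a single item of larger capacity to compare more users, use those users to find more such items, and so on. We show by a self-bounding second moment inequality that this process cannot take off before an explicit threshold time.

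\subsection{Comparison to Related Work}

The closest work is~\cite{BK,KB}. From it we take the model, the observation that the first visit to an entry of the preference matrix is a coin toss, the counting argument of Proposition~\ref{p:long}, and the idea of clustering items around a limited set of representatives. Other analyses of recommendation without repetition~\cite{Ariu,BCS,Pasteris} place no limit on how many users share an item. The budgets in~\cite{Pal} restrict how often one user sees an item.

Item capacities are studied offline in~\cite{CKB}. Erginbas, Phade and Ramchandran~\cite{EPR} impose per-round capacities, as we do, and Tang, Chen and Xu~\cite{TCX} study matching constraints. Both prove regret upper bounds for low-rank rewards on a finite catalog. In those models a good allocation can be repeated forever, whereas here every user needs a steady supply of new items.

Xu et al.~\cite{Xu} study the offline clustering of an $N\times N$ block-constant matrix with $q$ clusters per side, from $d$ random entries per row. Exact recovery is impossible when $d\ll q/\sqrt N$. Their one-sided exhaustive search succeeds when $d\gtrsim\sqrt{q\log N}$, and they suggest that an optimal method may need both sides. The scale $q/\sqrt N$ reappears as our cold-start time at load one. Their obstruction is a single pair of interchangeable users under random sampling; we must handle adaptive sampling from an infinite catalog and show that most ratings are unpredictable. Our procedure \textsc{FindBundles} is a two-sided variant of their search.

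\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, take logarithms in base two, and let $\|\cdot\|$ be the Euclidean norm. The letters $c,C$ denote positive universal constants that may change from line to line. Symbols introduced inside a proof or procedure are local to it.

\section{Model}

\subsection{Problem Setup and Performance Metrics}

At each time $t=1,2,\dots$ the algorithm chooses an item $a_{u,t}\in\mathbb N$ for each user $u\in[N]$ and observes $L_{u,a_{u,t}}\in\{-1,+1\}$. Its choices depend on earlier feedback and a random seed. No user receives an item twice. The algorithm has load $\kappa\in[N]$ if
\[
|\{u:a_{u,t}=i\}|\le\kappa\qquad\text{for all items $i$ and times $t$.}
\]
We require both constraints on every feedback sequence, even those of probability zero. This loses nothing, since one can always hand out distinct unused items. The regret is
\[
\reg(T)=\frac1N\,\E\sum_{t=1}^T\sum_{u=1}^N\one\{L_{u,a_{u,t}}=-1\},
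\]
and $\reg^*_\kappa(T)$ is its infimum over algorithms of load $\kappa$. Taking $\kappa=N$ gives the problem of~\cite{KB}. Blind guessing has regret $T/2$, and, using a constant threshold as in~\cite{BK}, we set
\[
\textsf{coldstart}_\kappa=\min\{T\ge1:\reg^*_\kappa(T)\le T/4\}.
\]

\subsection{User Preferences}

The user types $\tau_U(u)\in[q_U]$, the item types $\tau_I(i)\in[q_I]$, and the entries of the preference matrix $\Xi\in\{-1,+1\}^{q_U\times q_I}$ are independent and uniform. The ratings are $L_{u,i}=\Xi_{\tau_U(u),\tau_I(i)}$. Put
\[
n=N/q_U,\qquad \Lambda=\log(Nq_I).
\]
We assume throughout, for a large universal constant $C_0$, that
\begin{equation}\label{e:ass}
\min\{q_U,\,q_I,\,n\}\ge C_0\Lambda^3 .
\end{equation}
Polylogarithmic conditions of the same kind are imposed in~\cite{KB}.

Call $\tau_U$ \emph{balanced} if every type has between $0.9n$ and $1.1n$ users. Call $\Xi$ \emph{separated} if each sign fills at least $2/5$ of every row, any two rows differ in at least $2/5$ of their positions, and so do any two columns. By~\eqref{e:ass} and the tail bounds in Appendix~\ref{s:conc}, the event $\Omega$ that both properties hold has probability at least $1-N^{-2}$.

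\section{Main Result}

\subsection{Conceptual Preliminaries}

\paragraph{Comparison of users.} After $t$ steps a user has rated $t$ items, each seen by at most $\kappa t$ users. To share an item with someone of the same type, the user therefore needs $\kappa t^2\gtrsim q_U$.

\paragraph{Item types as extra capacity.} At load one, at least $N$ items are in circulation. If $q_I\le N$, they include about $N/q_I$ of each type, and these could act as a single item of capacity $N/q_I$. This suggests that $t^2\approx q_Uq_I/N$ should suffice. The obstacle is that the item types are unknown as well, and comparing items directly takes $\sqrt{q_I}$ steps.

\subsection{Theorem Statement}

Define
\begin{gather*}
\theta=\sqrt{\frac1\kappa\min\Big\{q_U,\frac{q_Uq_I}{N}\Big\}},\qquad
\theta_+=\sqrt{\min\Big\{\frac{q_U}{\kappa},\frac{q_Uq_I}{N}\Big\}},\\
\Phi(T)=\sqrt{q_Uq_I\,(T+q_U/\kappa)},\qquad
\Psi(T)=\min\{q_UT,\ \Phi(T)\},
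\end{gather*}
and
\begin{equation}\label{e:R}
\R_\kappa(T)=\min\Big\{T,\ \ 1+\theta+\frac{T+\Psi(T)}{N}\Big\}.
\end{equation}

\begin{theorem}[Main Result]\label{t:main}
Assume~\eqref{e:ass}. If $\kappa=1$, or if $q_I\ge N$ and $\kappa$ is arbitrary, then for every $T$,
\[
\frac{c}{\Lambda}\,\R_\kappa(T)\le\reg^*_\kappa(T)\le C\Lambda^3\,\R_\kappa(T).
\]
The same bounds hold if $\kappa\ge q_U$, if $q_Uq_I\le N$, or if $T\ge N$. In all other cases the lower bound still holds, and the upper bound holds with $\theta$ replaced by $\theta_+\le\sqrt\kappa\,\theta$.
\end{theorem}

The curve has up to six pieces. When $N^2/q_U<q_I<q_U^2/\kappa$ they all occur, as follows.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
Order of $\R_\kappa(T)$ & Operating regime & Range of $T$\\ \hline\hline
$T$ & Cold start & $[1,\ \theta]$\\
$\theta$ & First plateau & $(\theta,\ n\theta]$\\
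$q_UT/N$ & User-user & $(n\theta,\ \sqrt{q_I/\kappa}\,]$\\
$q_U\sqrt{q_I/\kappa}\,/N$ & Second plateau & $(\sqrt{q_I/\kappa},\ q_U/\kappa]$\\
$\sqrt{q_Uq_IT}/N$ & Hybrid & $(q_U/\kappa,\ q_Uq_I]$\\
$T/N$ & Asymptotic & $(q_Uq_I,\ \infty)$
\end{tabular}
\end{center}

\begin{corr}[Cold Start]\label{c:cold}
Under~\eqref{e:ass}, $\theta/16\le\textsf{coldstart}_\kappa\le C\Lambda^3(1+\theta_+)$.
\end{corr}

\begin{corr}[Both Structures Are Needed]\label{c:sep}
Let $\kappa=1$ and $q_U=q_I=\lceil\sqrt N\rceil$, with $N$ large. The cold-start time is $O(\log^3N)$. If instead every item has a type of its own, or every user has a type of its own, the cold-start time is at least $N^{1/4}/2$.
\end{corr}

These statements are derived in Appendix~\ref{s:mainproof} from Theorems~\ref{t:lower} and~\ref{t:upper}.

\subsection{Discussion of Main Result}

\begin{itemize}
\item For $\kappa\ge q_U$, the function $\R_\kappa$ is the regret curve of~\cite{KB} up to logarithmic factors. Their guarantee can thus always be had with load $q_U$.
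\item That curve has a polylogarithmic cold start. By Corollary~\ref{c:cold}, ending the cold start by time $t$ requires
\[
\kappa\ge \frac{q_U\min\{1,q_I/N\}}{256\,t^2}.
\]
So for $q_I\ge N$ the load $q_U$ is the least possible, up to logarithmic factors.
\item If $q_Uq_I\le N$, then $\R_1$ and $\R_N$ have the same order, and no two users ever need to receive an item simultaneously.
\item A conclusion of~\cite{KB} is that combining the two structures cannot shorten the cold start beyond what the better one achieves alone. Corollary~\ref{c:sep} shows that this conclusion depends on broadcasting.
\item The second plateau is a cost of finding items of equal type. Its lower bound holds even if all user types are given to the algorithm in advance.
\item We leave two questions open. The first is the order of the cold-start term when $1<\kappa<q_U$ and $N/q_U<q_I<N$. The second is computational. When $q_I<N/(40\kappa)$ our algorithm makes one exhaustive search, and we do not know how to avoid it. Its other steps take time polynomial in $N$, $q_I$ and $T$.
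\end{itemize}

\section{Information-theoretic Lower Bound on Regret}

\paragraph{High-level strategy.}
The argument has three parts.
\begin{enumerate}
\item A rating is a coin toss unless its entry of $\Xi$ has been visited before. A repeat visit \emph{links} two users or two items (Section~\ref{s:fresh}).
\item We bound the chance of a link by rerunning the algorithm with one user or item given a private type (Section~\ref{s:ghost}).
\item We show that the algorithm cannot concentrate its recommendations on a few item types, and deduce that links are scarce (Section~\ref{s:constraints}).
\end{enumerate}

\subsection{Fresh Queries and Links}\label{s:fresh}

Fix an algorithm of load $\kappa$ and run it for $t$ steps. Call its $Q=Nt$ recommendations \emph{queries}, and order them by time and then by user. Query $(u,i)$ lies in \emph{row} $\tau_U(u)$, \emph{column} $\tau_I(i)$ and \emph{cell} $(\tau_U(u),\tau_I(i))$. It is \emph{fresh} if no earlier query lies in its cell. Let $F$ be the number of fresh queries.

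We generate the feedback from independent uniform signs $\varepsilon_1,\dots,\varepsilon_Q$. Query number $s$ is answered by $\varepsilon_s$ if it is fresh, and otherwise by the earlier answer in its cell. This gives the types and the feedback their correct joint law. Whether query $s$ is fresh is independent of $\varepsilon_s$, so
\begin{equation}\label{e:fresh}
N\,\reg(t)\ge\tfrac12\E F .
\end{equation}

An item becomes \emph{linked} at the first moment when some cell contains both a query of that item and a query of another item. Linked users are defined in the same way. Since no user--item pair is repeated,
\begin{equation}\label{e:stale}
\text{every query that is not fresh has a linked user or a linked item.}
\end{equation}
Each item has at most $B=\kappa t$ queries. If $\tau_U$ is balanced, each row has at most $W=2nt$ queries.

\subsection{Ghost Runs}\label{s:ghost}

We use a leave-one-out form of the standard ``identical until bad'' coupling~\cite{BR}. The \emph{ghost run} of item $i$ uses the same seed, signs and types as the true run, except that $\tau_I(i)$ is replaced by a symbol outside $[q_I]$. It is independent of $\tau_I(i)$.

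For $j\in[q_I]$, let $s_j$ be the least $s$ such that, among the first $s$ queries of the ghost run, some row contains both a query of $i$ and a query in column $j$. Put $s_j=\infty$ if there is no such $s$, and let $X_i=\{j:s_j<\infty\}$.

In the true run, consider the queries up to and including the one at which $i$ becomes linked, or all queries if it never does. Let $Z_i$ be the number of types $j$ such that, among these queries, some row contains both a query of $i$ and a query of another item of type $j$.

\begin{lemma}\label{l:ghost}
Condition on $\tau_U$.
\begin{enumerate}
\item[(a)] If $\tau_I(i)=j\in X_i$, the two runs make the same first $s_j$ queries, and $i$ becomes linked at query $s_j$. If $\tau_I(i)\notin X_i$, the runs coincide and $i$ is never linked.
\item[(b)] $\Pr(i\text{ is linked})\le2\,\E Z_i/q_I$.
\end{enumerate}
With $Z_u$ defined by exchanging the roles of users and items, we also have, unconditionally, $\Pr(u\text{ is linked})\le2\,\E Z_u/q_U$.
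\end{lemma}

\begin{proof}
Let $\tau_I(i)=j$. Before query $s_j$, changing the type of $i$ from the private symbol to $j$ does not change which ghost queries share a cell. By induction the two runs have the same queries and answers before $s_j$, and hence the same query number $s_j$. That query is the first to put $i$ in a cell with another item. This proves (a).

Now condition on the ghost run and let $x=|X_i|$. By (a), item $i$ is linked with probability $x/q_I$. If $\tau_I(i)\notin X_i$, then $Z_i=x$. If $\tau_I(i)=j\in X_i$, then $Z_i=|\{j':s_{j'}\le s_j\}|$, whose average over $j\in X_i$ is at least $x/2$. The conditional mean of $Z_i$ is thus at least $x/2$, which gives (b). The proof for users is symmetric.
\end{proof}

\subsection{Constraints on Fresh Queries}\label{s:constraints}

\paragraph{Constraint I: Queries are spread over the item types.}
The number of queries in a row is bounded because the population of users is fixed. Columns have no such bound, since the algorithm chooses which items to use. The next lemma supplies a substitute. Let $K_j$ be the number of queries in column $j$.

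\begin{lemma}\label{l:spread}
Condition on a balanced $\tau_U$, and suppose that $\lambda:=BW/q_I\le1/12$. Then
\[
\E\|K\|^2\le11\,Q\,(B+Q/q_I).
\]
\end{lemma}

\begin{proof}
A star marks a quantity computed in the ghost run of item $i$. We always have $|X_i|\le BW\le q_I/2$. By Lemma~\ref{l:ghost}(a), for any nonnegative function $G^*$ of the ghost run,
\begin{equation}\label{e:transfer}
\E G^*\le2\,\E\big[G^*\,\one\{i\text{ is never linked}\}\big],
\end{equation}
and on the event on the right the two runs coincide.

Call a query of item $i$ \emph{early} if $i$ was not linked strictly before it. Let $U_j$ be the number of early queries in column $j$. Let $m_j$ be the number of linked items of type $j$, and put $V_j=Bm_j$. Then
\begin{equation}\label{e:KUV}
K_j\le U_j+V_j .
\end{equation}

\emph{Step 1: early queries.} The quantity $\|U\|^2$ is at most twice the number of pairs $(e',e)$ of queries in a common column such that $e$ is early and $e'$ is no later than $e$. At most $QB$ of these pairs involve a single item.

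Consider the remaining pairs in which $e$ is a query of item $i$. By Lemma~\ref{l:ghost}(a), both queries occur in the ghost run of $i$. So there are at most $d_i^*K^*_{\tau_I(i)}$ such pairs, where $d_i$ counts the queries of $i$. Averaging over $\tau_I(i)$ and applying~\eqref{e:transfer} bounds their expected number by
\[
(Q/q_I)\,\E d_i^*\le2(Q/q_I)\,\E d_i .
\]
Since $\sum_id_i=Q$, we obtain
\begin{equation}\label{e:U}
\E\|U\|^2\le2QB+4Q^2/q_I .
\end{equation}

\emph{Step 2: linked items.} At most two items become linked at any one query, because two items that already share a cell are already linked. Let $p_i$ be the number of items of type $\tau_I(i)$ linked strictly before $i$. Then
\[
\|m\|^2\le2\sum_i\one\{i\text{ is linked}\}\,(2+p_i).
\]
The items counted by $p_i$ are also linked in the ghost run of $i$, so $p_i\le m^*_{\tau_I(i)}$. Averaging over $\tau_I(i)$ and then applying~\eqref{e:transfer},
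\begin{align*}
\E\big[\one\{i\text{ is linked}\}(2+p_i)\big]
&\le\frac1{q_I}\,\E\sum_{j\in X_i}(2+m_j^*)\\
&\le\frac2{q_I}\,\E\Big[\one\{i\text{ is never linked}\}\sum_{j\in X_i}(2+m_j)\Big].
\end{align*}
In the true run, the queries of column $j$ lie in at most $K_j$ rows, and each row has at most $W$ queries. Hence at most $WK_j$ items $i$ that are never linked have $j\in X_i$. Summing over $i$ gives
\[
\E\|m\|^2\le\frac{4W}{q_I}\big(2Q+\E\langle K,m\rangle\big),
\qquad\text{that is,}\qquad
\E\|V\|^2\le8\lambda QB+4\lambda\,\E\langle K,V\rangle .
\]

\emph{Step 3: closing the inequality.} By~\eqref{e:KUV}, $\langle K,V\rangle\le\frac12\|U\|^2+\frac32\|V\|^2$. All these quantities are bounded and $\lambda\le1/12$, so rearranging yields
\[
\E\|V\|^2\le\tfrac43QB+\tfrac13\E\|U\|^2 .
\]
Together with~\eqref{e:KUV} and~\eqref{e:U}, this gives
\[
\E\|K\|^2\le2\,\E\|U\|^2+2\,\E\|V\|^2\le8QB+\tfrac{32}3Q^2/q_I .\qedhere
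\]
\end{proof}

\paragraph{Constraint II: Few links form before time $\theta$.}

\begin{prop}\label{p:cold}
If $t\le\theta/16$, then $\reg(t)\ge2t/5$.
\end{prop}

\begin{proof}
The hypothesis gives
\[
\lambda=\frac{2\kappa Nt^2}{q_Uq_I}\le\frac1{128},
\qquad
\frac{t\,(B+Q/q_I)}{q_U}=\frac{\kappa t^2}{q_U}+\frac{Nt^2}{q_Uq_I}\le\frac1{128}.
\]
For balanced $\tau_U$ we have $Z_i\le Wd_i$. By Lemma~\ref{l:ghost}(b), the expected number of queries of linked items is therefore at most
\[
B\cdot 2WQ/q_I+Q/N^2\le Q/64+Q/N^2 ,
\]
where the term $Q/N^2$ accounts for unbalanced $\tau_U$.

For a user $u$, the count $Z_u$ is at most the sum of $K_{\tau_I(i)}$ over the items $i$ that $u$ rates. Hence $\sum_uZ_u\le\|K\|^2$. We use Lemma~\ref{l:spread} when $\tau_U$ is balanced, and $Z_u\le q_U$ when it is not. The expected number of queries of linked users is then at most
\[
t\cdot\frac2{q_U}\Big(11\,Q\,(B+Q/q_I)+\frac{Nq_U}{N^2}\Big)\le\frac{22}{128}\,Q+\frac{2Q}{N^2}.
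\]
The two bounds sum to at most $Q/5$. By~\eqref{e:stale} we get $\E F\ge4Q/5$, and~\eqref{e:fresh} completes the proof.
\end{proof}

\paragraph{Constraint III: Too few linked items to serve everyone.}

\begin{prop}\label{p:plateau}
If $t\le\min\{\sqrt{q_I/\kappa},\ q_I/(8n)\}$, then $N\,\reg(t)\ge q_Ut/21$.
\end{prop}

\begin{proof}
Condition on a balanced $\tau_U$, and let $f_i$ be the number of fresh queries of item $i$. Until $i$ becomes linked, its first query in each row is fresh. The linking query adds at most one row. Hence $Z_i\le W(f_i+\one\{i\text{ is linked}\})$. Since $2W/q_I\le1/2$, Lemma~\ref{l:ghost}(b) gives
\[
\Pr(i\text{ is linked})\le4W\,\E f_i/q_I .
\]
A linked item has at most $B$ queries. An item that is never linked is queried in exactly $f_i$ rows, at most $2n$ times in each. Counting all queries,
\[
Nt\le\Big(2n+\frac{4WB}{q_I}\Big)\E F=\Big(2+\frac{8\kappa t^2}{q_I}\Big)n\,\E F\le10\,n\,\E F .
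\]
So $\E F\ge q_Ut/10$ under the conditioning. Now remove the conditioning and apply~\eqref{e:fresh}.
\end{proof}

\paragraph{Constraint IV: Many items or many item types.}
This constraint does not involve the load and is due to~\cite{BK,KB}. We include a short version of their argument.

\begin{prop}\label{p:long}
For every $t$, $\ N\,\reg(t)\ge c\max\big\{t,\ \min\{q_Ut/\Lambda,\sqrt{q_Uq_It}\}\big\}$.
\end{prop}

\begin{proof}
Let $M\ge t$ be the number of distinct items used. Given $\Xi$ and $\tau_U$, the type of each newly used item is uniform and independent of the past. Thus $N\,\reg(t)\ge\frac25\E[M\one_\Omega]$, which gives the first term.

Put $k=\lceil\sqrt{q_Uq_It}\rceil$ and $\mu=6k/q_I+\log(4q_I)$. By~\eqref{e:tail} and a union bound, with probability at least $3/4$ no type occurs more than $\mu$ times among the first $\min\{k,M\}$ items used. Suppose that this event and $\Omega$ both hold. Then either $M>k$, or every user rates at least $t/\mu$ item types, in which case $F\ge q_Ut/\mu$. Hence
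\[
\E[M\one_\Omega]+\E F\ge\tfrac12\min\{k,\ q_Ut/\mu\}.
\]
By~\eqref{e:fresh} and the first paragraph, the left side is at most $5N\,\reg(t)$.
\end{proof}

\subsection{Combining the Constraints}

\begin{theorem}\label{t:lower}
Under~\eqref{e:ass}, every algorithm of load $\kappa$ satisfies, for every $T$,
\[
N\,\reg(T)\ge c\max\Big\{N\min\{T,1+\theta\},\ \ q_U\min\Big\{T,\sqrt{\frac{q_I}{\kappa}}\Big\},\ \ \min\Big\{\frac{q_UT}\Lambda,\sqrt{q_Uq_IT}\Big\},\ \ T\Big\}.
\]
\end{theorem}

\begin{proof}
Regret is nondecreasing in $T$, and $\reg(1)=1/2$. The resulting bound $N\,\reg(T)\ge N/2$ absorbs the rounding of times to integers below.

The first term follows from Proposition~\ref{p:cold} with $t=\min\{T,\lfloor\theta/16\rfloor\}$. If $\sqrt{q_I/\kappa}\le q_I/(8n)$, the second term follows from Proposition~\ref{p:plateau} with $t=\min\{T,\lfloor\sqrt{q_I/\kappa}\rfloor\}$. Otherwise $\sqrt{q_I}<8n$, and the second term is at most $8N$. The last two terms are Proposition~\ref{p:long}.
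\end{proof}

\section{The Algorithm and its Approximate Regret: Heuristic Analysis}

This section explains the design and ignores logarithmic factors. The proofs do not rely on it.

\paragraph{Bundling items.} Give each user $d$ random items from a pool of $N$. Guess a clustering of both sides, and reject the guess if two observed ratings in one cell disagree. There are about $(Nd)^2/(q_Uq_I)$ pairs of ratings that share a cell, and a bad guess must survive them all. A guess is described by about $N$ bits. So all bad guesses are rejected once $d\approx\sqrt{q_Uq_I/N}$, even though most cells may never have been visited. We keep only the item clusters, which we call \emph{bundles}.

\paragraph{Clustering users.} A bundle of size $b$ acts as one item of capacity $b\kappa$. Users can then be compared directly, in about $\sqrt{q_U/(b\kappa)}$ steps.

\paragraph{Supplying liked items.} For an epoch of $\Delta$ steps, we split the users into \emph{leagues} of size $\kappa\Delta$ and give each league its own items. Such items can always be scheduled within the load. Each league learns its preferences for $\ell$ representatives, at a total cost of about $q_U\ell$, and then needs $\Delta/\ell$ items of the same type as each representative.

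A search through $q_I\Delta/\ell$ candidates finds these items for many leagues at once. However, a user type can rate only about $n\Delta$ items per epoch, and we let one search serve about $n$ leagues. There are then about $1+q_U/(\kappa\Delta)$ searches. Apart from a term of order $N+\Delta$, the cost is
\[
q_U\ell+\frac{q_I(\Delta+q_U/\kappa)}{\ell},
\]
whose minimum over $\ell$ is $2\Phi(\Delta)$. Taking $\ell\approx\Delta$ and skipping the search costs $q_U\Delta$. The cheaper of the two options gives $\Psi(\Delta)$.

\section{Algorithm Pseudocode}

\subsection{Notation Used in the Algorithm}

Let
\[
r=\lceil C_1\Lambda\rceil,\qquad d=C_2\Lambda(1+\theta_+),\qquad \Delta_0=\lceil C_3\Lambda^2\rceil .
\]
The constants are taken large in the order $C_1,C_2,C_3,C_0$, and constants written $C$ do not depend on $C_0$. An item is \emph{new} if the algorithm has not used it before. The procedures specify sets of user--item pairs, from which repeated pairs are dropped since their answers are known. The pairs are scheduled by the following lemma, and idle users receive distinct new items.

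\begin{lemma}[Scheduling]\label{l:sched}
Let $D$ be an integer. A set of pairs in which each user occurs at most $D$ times and each item at most $\kappa D$ times can be recommended in $D$ steps with load $\kappa$. A user who occurs exactly $D$ times is never idle.
\end{lemma}

\begin{proof}
Split each item into $\kappa$ vertices of degree at most $D$. By K\H{o}nig's theorem~\cite{Konig}, the edges of a bipartite graph of maximum degree at most $D$ can be partitioned into $D$ matchings. Use one matching per step.
\end{proof}

\subsection{Procedures}

\paragraph{\textsc{FindBundles}.}
\begin{enumerate}
\item Draw a \emph{pool} of $N$ new items. If $N\le40\kappa q_I$, set $b=1$ and return the $N$ singletons as bundles.
\item Otherwise set $b=\lfloor N/(20q_I)\rfloor$ and $b'=\lfloor n/20\rfloor$. Put an independent $\mathrm{Poisson}(d/N)$ number of marks on each pair of a user and a pool item. Recommend all marked pairs.
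\item A \emph{tiling} consists of disjoint sets of $b'$ users, called teams, and disjoint sets of $b$ pool items, called bundles, covering at least $0.95N$ users and $0.95N$ items. It is \emph{consistent} if, for every team $S$ and bundle $J$, the ratings of the marked pairs in $S\times J$ are all equal. Return the bundles of any consistent tiling.
\end{enumerate}

\paragraph{\textsc{Test}$(A)$, for a set $A$ of users.}
\begin{enumerate}
\item Split $A$ into $b$ possibly empty parts of size at most $\lceil|A|/b\rceil$.
\item Make $r$ independent trials. In each, choose a uniform bundle and a uniform bijection from the parts to its items, and recommend to each user the item of their part.
\item Declare two users \emph{alike} if their ratings differ in fewer than $0.15r$ trials.
\end{enumerate}

\paragraph{\textsc{UserClustering}.}
Let $g=\lceil\sqrt{q_Ub\kappa}\rceil$. Start with each user as the leader of a singleton cluster. Repeat the following round, stopping after the first round that has only one batch.
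\begin{enumerate}
\item Split the leaders into as few batches of size at most $2q_U$ as possible. Split each batch into at most $\lceil2q_U/g\rceil$ groups of size at most $g$.
\item For every two groups of the same batch, possibly equal, run \textsc{Test} on their union. Schedule all these tests together.
\item Merge the clusters of leaders declared alike, and keep one leader per cluster.
\end{enumerate}
If the result is not $q_U$ clusters with sizes in $[0.9n,1.1n]$, recommend new items forever. Otherwise choose uniformly at random $\lfloor q_U/r\rfloor$ disjoint sets of $r$ clusters, called \emph{panels}.

\medskip
Below, a cluster \emph{rates} an item when one of its users does. In each of steps 3 and 4, a cluster divides its work as evenly as possible among its users.

\paragraph{\textsc{Prepare}$(\Delta)$.}
\begin{enumerate}
\item List the users cluster by cluster. Cut the list into \emph{leagues} of $\kappa\Delta$ users, the last possibly smaller.
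\item Call $\Delta$ \emph{short} if $q_U\Delta\le\Phi(\Delta)$, and \emph{long} otherwise. Give each league $\ell$ new items, its \emph{representatives}, where
\[
\ell=4\Delta\ \text{ if $\Delta$ is short},\qquad
\ell=\min\{q_I,\ \lceil\Phi(\Delta)/q_U\rceil+r\}\ \text{ if $\Delta$ is long}.
\]
\item Every cluster rates the representatives of every league that it meets. If $\Delta$ is short, attach each representative to itself and go to step 5.
\item Put
\[
z=\lceil4\Delta/\ell\rceil,\qquad h=\lfloor\min\{n/64,\ q_I/\ell\}\rfloor,\qquad m=2rzq_I,\qquad y=\lceil n\Delta/32\rceil .
\]
Group the leagues into $\lceil N/(\kappa\Delta h)\rceil$ \emph{divisions} of at most $h$ leagues. Each division draws $m$ new \emph{candidates} and cuts them into $\lceil m/y\rceil$ lots of size at most $y$. A \emph{job} is one lot together with all representatives of its division.

Assign the jobs one at a time to a panel whose total job size is currently least. Every cluster of that panel rates every item of the job. A candidate \emph{matches} a representative if their $r$ ratings in the job agree. Greedily attach up to $z$ matching candidates to each representative, using no candidate twice.
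\item The \emph{stock} of user $u$ consists of the items, not yet rated by $u$, that are attached to representatives of $u$'s league liked by $u$'s cluster.
\end{enumerate}

\paragraph{\textsc{LowLoad}.}
Run \textsc{FindBundles} and \textsc{UserClustering}, and then epochs of lengths $\Delta_0,2\Delta_0,4\Delta_0,\dots$. In the epoch of length $\Delta$, take the pairs required by \textsc{Prepare}$(2\Delta)$. Bring each user's total up to exactly $\Delta$ with stock from \textsc{Prepare}$(\Delta)$, and schedule all these pairs by Lemma~\ref{l:sched}. In the first epoch, or if the stock runs out, use new items in its place.

\subsection{Upper Bound on Regret}

\begin{theorem}\label{t:upper}
Under~\eqref{e:ass}, \textsc{LowLoad} has load $\kappa$ and satisfies, for every $T$,
\[
\reg(T)\le C\Lambda^3\Big(1+\theta_++\frac{T+\Psi(T)}N\Big).
\]
The bound also holds conditionally on any separated matrix $\Xi$.
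\end{theorem}

\appendix

\section{\textsc{LowLoad} Performance Analysis}

Throughout this appendix we fix a separated $\Xi$ and a balanced $\tau_U$.

\subsection{Error in Item Bundling}

The \emph{impurity} $\delta$ of a family of bundles is the probability that $\tau_I(i)\ne\tau_I(i')$, where $i,i'$ are drawn independently and uniformly from a uniformly chosen bundle.

\begin{lemma}\label{l:bundles}
With probability at least $1-N^{-2}$, the following hold. \textsc{FindBundles} takes at most $6d+1$ steps, its bundles have impurity at most $0.01$, and any two user types disagree on at least a fraction $0.3$ of the bundled items.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, except with probability $2q_U^2e^{-N/200}$, any two user types disagree on at least $0.35N$ pool items. At most $0.05N$ pool items are unbundled, so the last claim follows. This settles the case $N\le40\kappa q_I$.

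Suppose now that $N>40\kappa q_I$, so that $\theta_+^2=q_Uq_I/N$, and condition on the types in the pool. By~\eqref{e:tail}, except with probability $2N2^{-6d}$, every user and item lies in at most $6d$ marked pairs. This gives the time bound. A consistent tiling exists: cutting each type into teams or bundles leaves out at most $b'q_U\le N/20$ users and $bq_I\le N/20$ items.

Fix a tiling with $\delta>0.01$. Let $\pi_{S,J}$ be the fraction of $+1$ ratings in $S\times J$, and $\pi_{u,J}$ the fraction in $\{u\}\times J$. By concavity,
\[
\pi_{S,J}(1-\pi_{S,J})\ge\frac1{b'}\sum_{u\in S}\pi_{u,J}(1-\pi_{u,J})
=\frac12\Pr_{u\in S,\ i,i'\in J}\big(L_{u,i}\ne L_{u,i'}\big).
\]
Two items of different types are rated differently by at least $\frac25q_U\cdot0.9n=0.36N$ users, hence by at least a fraction $0.3$ of the users in teams. There are at least $0.9N^2/(bb')$ rectangles $S\times J$. Therefore
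\begin{equation}\label{e:mixed}
\sum_{S,J}\pi_{S,J}(1-\pi_{S,J})\ge0.15\,\delta\cdot\frac{0.9N^2}{bb'}\ge\frac{N^2}{1000\,bb'} .
\end{equation}

The marks in one rectangle form a Poisson process of total mean $\eta=bb'd/N$. Split it into $\lceil\eta\rceil$ independent copies of mean $\eta'=\eta/\lceil\eta\rceil\le1$. With $\pi=\pi_{S,J}$, each copy marks ratings of both signs with probability
\[
(1-e^{-\eta'\pi})(1-e^{-\eta'(1-\pi)})\ge\eta'^2\pi(1-\pi)/4 .
\]
So the rectangle is free of disagreement with probability at most $\exp(-\min\{\eta,\eta^2\}\pi(1-\pi)/8)$. The rectangles are independent. By~\eqref{e:mixed}, the tiling is consistent with probability at most
\[
\exp\big(-\min\{Nd,\ bb'd^2\}/8000\big).
\]
Since $bb'\ge N/(1600\,\theta_+^2)$, this is at most $e^{-3N\Lambda}$ when $C_2$ is large. There are at most $(N+1)^{2N}\le e^{2N\Lambda}$ tilings, and a union bound finishes the proof.
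\end{proof}

\subsection{Error in User Clustering}

\begin{lemma}\label{l:users}
Suppose that the conclusions of Lemma~\ref{l:bundles} hold. With probability at least $1-N^{-2}$, \textsc{UserClustering} finds the true partition into types within $C\Lambda^2(1+\theta_+)$ steps, and the columns of $\Xi$ restricted to any one panel are distinct.
\end{lemma}

\begin{proof}
In one trial of a test, each user receives a uniformly distributed bundled item. Two given users receive either the same item or a uniform pair of distinct items from one bundle. The second case requires $b\ge2$, and then the two types differ with probability $\delta b/(b-1)\le0.02$. So users of the same type disagree with probability at most $0.02$, and users of different types with probability at least $0.28$. By Hoeffding's inequality, each verdict is wrong with probability at most $2e^{-r/30}$.

When the verdicts are correct, each batch keeps at most $q_U$ leaders, so the number of batches falls from $k$ to at most $\lceil k/2\rceil$. The true partition is found in at most $\log N+2$ rounds. These rounds involve at most $N^4$ verdicts.

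Let $\varphi=\sqrt{q_U/(b\kappa)}$. In both cases of \textsc{FindBundles} we have $\varphi^2\le40\,\theta_+^2$. In one round, a user occurs in at most $r\lceil2q_U/g\rceil\le r(1+2\varphi)$ pairs. The number of occurrences of a bundled item is a sum of independent contributions from the trials, each at most $\lceil2g/b\rceil\le3\kappa(1+\varphi)$. By symmetry among the bundled items, its mean is at most $r(1+2\varphi)/0.95\le3r(1+\varphi)$. By~\eqref{e:tail}, it exceeds $18\kappa r(1+\varphi)$ with probability at most $2^{-6r}$. If this happens for no item, the round takes at most $\lceil18r(1+\varphi)\rceil$ steps.

Finally, two given columns agree on a random panel with probability at most $(3/5)^r$. For large $C_1$, all these failure probabilities sum to at most $N^{-2}$.
\end{proof}

\subsection{Obtaining Sufficiently Many Liked Items}

\begin{lemma}\label{l:prepare}
Let $\Delta\ge2\Delta_0$, and suppose that there are $q_U$ clusters with sizes in $[0.9n,1.1n]$.
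\begin{enumerate}
\item[(a)] \textsc{Prepare}$(\Delta)$ requires at most $C\Lambda^2(N+\Delta+\Psi(\Delta))$ pairs. Each user occurs in at most $\Delta/2$ of them, and each item in at most $\kappa\Delta/2$.
\item[(b)] If the conclusions of Lemma~\ref{l:users} hold, then with probability at least $1-1/N$ every user's stock has at least $\Delta$ items, all liked by that user.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Phi=\Phi(\Delta)$. If $\Delta$ is long, then $\sqrt{q_I/\kappa}\le\Phi/q_U<\Delta$, and so
\begin{equation}\label{e:ell}
\max\{r,\sqrt{q_I/\kappa}\}\le\ell\le2\Delta,\qquad q_I/\ell\le\kappa\Delta,\qquad z\le6\Delta/\ell .
\end{equation}
In both cases $r\le\ell\le4\Delta$ and $q_U\ell\le C(\Psi(\Delta)+N)$.

\emph{Cost of step 3.} There are at most $q_U+N/(\kappa\Delta)$ pairs of a cluster and a league that meet. This step therefore uses at most $q_U\ell+4N$ pairs. A cluster meets at most $2+1.1n/\Delta$ leagues, so a user rates at most
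\[
1+\frac{4\Delta\,(2+1.1n/\Delta)}{0.9n}\le\frac\Delta4
\]
representatives. A league meets at most $2+\kappa\Delta/(0.9n)\le\kappa\Delta/4$ clusters, which bounds the number of occurrences of each representative.

\emph{Cost of step 4.} Here $\Delta$ is long and $h\ge1$. A division has at most $h\ell\le\min\{y,q_I\}$ representatives. Each of its jobs thus has size at most $2y$, and its jobs have total size at most $m+h\ell(m/y+1)\le3m$. We have $m\le12rq_I\Delta/\ell$ and $1/h\le128/n+2\ell/q_I$. The number $P$ of ratings in this step therefore satisfies
\[
P\le3rm\Big(1+\frac N{\kappa\Delta h}\Big)
\le Cr^2\Big(\frac{q_I(\Delta+q_U/\kappa)}{\ell}+N\Big)
\le Cr^2(\Phi+\Delta+N).
\]
The last inequality holds because either $\ell=q_I$ or $\ell\ge\Phi/q_U$.

The greedy assignment gives each panel at most the average total job size plus one job, which is at most $2P/q_U+2y$. So the number of items that a user rates is at most
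\[
1+\frac{2P/q_U+2y}{0.9n}\le\frac{3P}N+\frac\Delta{14}+2 .
\]
Since $\Phi<q_U\Delta$, we have $P/N\le Cr^2(\Delta/n+1)$. The display is thus at most $\Delta/4$ when $C_3$ and $C_0$ are large. A candidate is rated $r$ times. By~\eqref{e:ell}, a representative is rated at most
\[
r\lceil m/y\rceil\le r+\frac{384r^2q_I}{\ell n}\le r+\frac{384r^2\kappa\Delta}{n}\le\frac{\kappa\Delta}4
\]
times. Adding steps 3 and 4 proves (a).

\emph{Size of the stock.} Representatives and candidates are new items, so their types are independent and uniform. Consider the following events.
\begin{itemize}
\item Each user type likes at least $\ell/3$ representatives of each league. The mean of this count is at least $2\ell/5$, and $\ell\ge r$.
\item If $\Delta$ is long, each item type occurs at most $r$ times among the representatives of each division. The mean is at most $1$.
\item If $\Delta$ is long, each item type occurs at least $rz$ times among the candidates of each division. The mean is $2rz$.
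\end{itemize}
These are at most $N^2+2Nq_I$ conditions, each failing with probability at most $2e^{-cr}$. For large $C_1$ they all hold with probability at least $1-1/N$.

Because panels distinguish columns, a candidate matches a representative exactly when their types are equal. So for long $\Delta$ every representative receives $z$ candidates of its own type. In both the short and the long case, at least $4\Delta/3$ items are attached to the representatives that a given user likes in their league. The user has already rated at most $\Delta/4$ of those items, which proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{t:upper}}

Consider the epoch of length $\Delta$. By Lemma~\ref{l:prepare}(a), the pairs of \textsc{Prepare}$(2\Delta)$ involve each user at most $\Delta$ times and each item at most $\kappa\Delta$ times. These pairs do not depend on feedback received within the epoch. The stock items are different items, and each belongs to one league, so it occurs at most $\kappa\Delta$ times. Lemma~\ref{l:sched} applies, and the load is always at most $\kappa$.

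If $T<\Delta_0$, the regret bound follows from $\reg(T)\le T$, so let $T\ge\Delta_0$. The event $\Omega$ and the conclusions of Lemmas~\ref{l:bundles} and~\ref{l:users} fail with total probability at most $3N^{-2}$. This adds at most $T$ to $N\,\reg(T)$. When they hold, the time up to the end of the first epoch contributes at most $CN\Lambda^2(1+\theta_+)$.

After that, a dislike can come only from a pair required by some \textsc{Prepare}$(\Delta)$, or from a failure in Lemma~\ref{l:prepare}(b). Such a failure costs at most $N\Delta\cdot N^{-1}=\Delta$ in expectation. Epochs that begin by time $T$ have length at most $2T$. The remaining contribution is therefore at most
\[
C\Lambda^2\sum_{\Delta=2^k\Delta_0\le4T}\big(N+\Delta+\Psi(\Delta)\big).
\]
At most $\Lambda$ terms have $\Delta\le N$, and each is at most $4(N+T+\Psi(T))$. For $\Delta>N$, the term is at most $2\Delta+\sqrt2\min\{q_U\Delta,\sqrt{q_Uq_I\Delta}\}$. These bounds grow geometrically and sum to at most $C(T+\Psi(T))$. The only property of $\Xi$ used was that it is separated. \qed

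\section{Optimal Regret and Cold Start Time}\label{s:mainproof}

\paragraph{Proof of Theorem~\ref{t:main}.}
We have
\[
\Psi(T)\le\min\{q_UT,\sqrt{q_Uq_IT}\}+q_U\min\{T,\sqrt{q_I/\kappa}\},
\]
so Theorem~\ref{t:lower} gives the lower bound for every load. Theorem~\ref{t:upper} and the trivial bound $\reg(T)\le T$ give the upper bound with $\theta_+$ in place of $\theta$. It remains to compare the two.

If $\kappa=1$ or $q_I\ge N$, then $\theta_+=\theta$. If $\kappa\ge q_U$ or $q_Uq_I\le N$, then $\theta_+\le1$. If $T\ge N>q_I$, then $N\theta_+\le\sqrt{Nq_Uq_I}\le\Psi(T)$. In each case the replacement changes~\eqref{e:R} by a factor of at most two. \qed

\paragraph{Proof of Corollary~\ref{c:cold}.}
The lower bound follows from Proposition~\ref{p:cold}. Since $\Psi(T)\le q_UT$, Theorem~\ref{t:upper} and~\eqref{e:ass} give $\reg(T)\le C\Lambda^3(1+\theta_+)+T/8$. This is at most $T/4$ once $T\ge8C\Lambda^3(1+\theta_+)$. \qed

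\paragraph{Proof of Corollary~\ref{c:sep}.}
Here $\theta_+\le2$, so the first claim follows from Corollary~\ref{c:cold}. Sections~\ref{s:fresh} and~\ref{s:ghost} apply unchanged to the side that still has random types in either modified model.

If all items have distinct types, no item is linked and $Z_u\le t^2$. The expected number of queries that are not fresh is then at most $2t^2Q/q_U$. If all users have distinct types, no user is linked and $Z_i\le td_i$. That expected number is then at most $2t^2Q/q_I$. In both cases~\eqref{e:fresh} gives
\[
\reg(t)\ge\frac t2\Big(1-\frac{2t^2}{\sqrt N}\Big),
\]
which exceeds $t/4$ for $t<N^{1/4}/2$. \qed

\section{Concentration Lemmas}\label{s:conc}

Let $X$ be a sum of $k$ independent random variables with values in $[0,1]$, and let $0<\epsilon\le1$. We use the standard Hoeffding and Chernoff bounds
\[
\Pr(|X-\E X|\ge\epsilon k)\le2e^{-2\epsilon^2k},\qquad
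\Pr(|X-\E X|\ge\epsilon\,\E X)\le2e^{-\epsilon^2\E X/3},
\]
and
\begin{equation}\label{e:tail}
\Pr(X\ge x)\le(e\,\E X/x)^x\le2^{-x}\qquad\text{for }x\ge6\,\E X .
\end{equation}

\end{document}
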